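# The decomposite T²-test with Stein's estimator when the dimension is large

Claude

*Autonomous unpublished manuscript*

**Abstract.** The decomposite $T^2$-test of Tsai and Tsai is Hotelling's test with the Ledoit–Wolf estimator of the precision matrix. Its authors remark that Stein's closed-form estimator may be used instead. We determine the effect of this substitution for normal data with $p/n\to c\in(0,1)$ and a general population spectrum. The conditionally centered statistic is asymptotically normal, with an explicit variance, but on the scale $\sqrt{p\log p}$. Consequently the test has no power beyond its size against the usual local alternatives. The cause is the close pairs of sample eigenvalues, which we count asymptotically. We also find the limit law of the smallest eigenvalue gap, and show that smoothing Stein's formula restores the decomposite test if and only if the bandwidth is of larger order than $1/n$.

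## 1. Introduction

Let $X_1,\dots,X_n$ be independent $N_p(\mu,\Sigma)$ vectors, with sample mean $\bar X$ and unbiased sample covariance matrix $S=\sum_i\lambda_iu_iu_i^\top$. Consider the problem
$$H_0:\mu=0\quad\text{versus}\quad H_1:\mu\ne0$$
with $\Sigma$ unknown and $p/n\to c\in(0,1)$. Tests are commonly compared under the local alternatives
$$H_{1n}:\mu=n^{-1/2}p^{1/4}\delta,\qquad\|\delta\|\asymp1.$$
Bai and Saranadasa [2] showed that Hotelling's statistic $n\bar X^\top S^{-1}\bar X$ has reduced, though nontrivial, power on this scale. Chen et al. [4] and Li et al. [14] replaced $S^{-1}$ by a ridge estimator. Robinson and Latimer [18] optimized over smooth nonlinear shrinkers. Tsai and Tsai [24] proposed the decomposite statistic $T_N^2=n\bar X^\top\widehat\Sigma_{LW}^{-1}\bar X$, based on the estimator of Ledoit and Wolf [11], [12].

Section 3.1 of [24] adds that one may instead use the estimator of Stein [22],
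$$\widehat\Sigma_S^{-1}=\sum_i\Big(\frac{n-p+1}{n\lambda_i}+\frac2n\sum_{j\ne i}\frac1{\lambda_i-\lambda_j}\Big)u_iu_i^\top, \tag{1.1}$$
and [25] argues that the two estimators are asymptotically equivalent. The suggestion is attractive, since (1.1) needs no tuning or numerical inversion. We ask: *what are the distribution and the power of $T_S^2=n\bar X^\top\widehat\Sigma_S^{-1}\bar X$?*

Rajaratnam and Vincenzi [17] studied the instability of (1.1) in finite samples. Ledoit and Wolf [12] observed that the empirical Hilbert transform in it explodes near the sample eigenvalues; see also Aizenman and Warzel [1]. These observations do not answer the question. The two members of a close pair receive large weights of opposite signs, and these cancel exactly in the trace.

We prove that close pairs add a logarithmic factor to the variance. For example, when $\Sigma=I$ and $H_0$ holds,
$$\frac{T_S^2-p}{\sqrt{p\log p}}\Longrightarrow N\Big(0,\frac c{1-c}\Big).$$
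Every range of gaps between $n^{-3/2}$ and $n^{-1}$ contributes. These scales lie below those covered by local laws such as [9]. Extreme gaps have been determined for the Gaussian orthogonal ensemble [7], Wigner matrices [3] and circular ensembles [26], but we know of no such result for real Wishart matrices with general $\Sigma$. Our proofs use no universality theorem and no regularity condition at the spectral edges.

Section 2 gives the estimators, the assumptions and the quoted results. Section 3 derives the limit laws. Section 4 compares the tests and finds the amount of smoothing needed. Section 5 concludes.

## 2. The orthogonally equivariant estimators

We make the following assumptions throughout.

**A1.** The observations are normal, and $p/n\to c\in(0,1)$.

**A2.** The eigenvalues of $\Sigma$ lie in a fixed compact subset of $(0,\infty)$, and their empirical distribution converges to $H$.

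Put $t_{ij}=n(\lambda_i-\lambda_j)$. For a deterministic sequence $0\le s=o(n)$ define
$$k_s(t)=\frac t{t^2+s^2},\qquad K_i^s=\sum_{j\ne i}k_s(t_{ij}),\qquad b_i^s=\frac{n-p+1}{n\lambda_i}+2K_i^s,$$
$$B_s=\sum_ib_i^su_iu_i^\top,\qquad T^2(s)=n\bar X^\top B_s\bar X.$$
Then $T^2(0)=T_S^2$, while $s>0$ smooths (1.1) at bandwidth $s/n$. Smoothing of this kind, with much wider bandwidths, is due to Ledoit and Wolf [13].

Write $U=(u_1,\dots,u_p)$, $a_i^*=u_i^\top\Sigma^{-1}u_i$, $\omega_{ij}=u_i^\top\Sigma u_j$ and $m_n(z)=p^{-1}\operatorname{tr}(S-z)^{-1}$. We use four known facts.

**F1** ([20], [21]). The empirical distribution of the $\lambda_i$ converges a.s. to a law $F$ with compact support in $(0,\infty)$ and continuous density $f$. Its Stieltjes transform satisfies
$$m(z)=\int\frac{dH(\gamma)}{\gamma(1-c-czm(z))-z}$$
and extends continuously to the real line, with values $R(x)+\mathrm i\pi f(x)$. The companion transform $\underline m(z)=cm(z)-(1-c)/z$ satisfies $z=-1/\underline m+c\int\gamma(1+\gamma\underline m)^{-1}dH$. Hence it does not vanish on $(0,\infty)$, and the functions
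$$a(x)=\frac{1-c}x-2cR(x),\qquad \omega(x)=\frac1{x|\underline m(x)|^2}$$
are continuous there.

**F2** ([10], Theorems 2, 4 and 5). Almost surely, the measures with masses $a_i^*/p$ and $\omega_{ii}/p$ at the points $\lambda_i$ converge weakly to $a\,dF$ and $\omega\,dF$, respectively. Also $1+n^{-1}\operatorname{tr}\Sigma(S-z)^{-1}\to-1/(z\underline m(z))$ for $\operatorname{Im}z>0$.

**F3** ([5]). There is a compact interval $J\subset(0,\infty)$, containing the support of $F$, such that the event $\Omega=\{\text{all }\lambda_i\in J\}$ fails with exponentially small probability.

**F4** ([16]). Label the eigenpairs in random order and give the eigenvectors random signs. With respect to Lebesgue and Haar measure, $(\lambda,U)$ then has density
$$\rho\propto\prod_{i<j}|\lambda_i-\lambda_j|\prod_i\lambda_i^{\nu}e^{-(n-1)a_i^*\lambda_i/2},\qquad\nu=\frac{n-p-2}2.$$

The oracle estimator is $P^{or}=\sum_ia(\lambda_i)u_iu_i^\top$. In statements about $T_N^2$, we assume of $\widehat\Sigma_{LW}^{-1}$ only that it is a symmetric matrix determined by $S$ with
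$$\|\widehat\Sigma_{LW}^{-1}-P^{or}\|_F^2=o_P(p), \tag{2.1}$$
where $\|A\|_F^2=\operatorname{tr}AA^*$. This is Proposition 4.3 of [11], under the conditions given there.

A *test function* $h$ is smooth with compact support in $(0,\infty)$, and $h_i=h(\lambda_i)$. For continuous $h$ we set
$$\kappa(h)=\frac{\pi^2c^2}3\int h(x)f(x)^3\,dx.$$
A sum $\sum_j$ involving $t_{ij}$ omits $j=i$ unless its limits are shown. Bounds are asserted for large $n$, with constants $C$ free of $n$, $U$ and the indices.

## 3. Main results

### 3.1 Bounds on sample eigenvalues and eigenvectors

Define
$$N_i=\sum_{j=1}^p\frac1{1+t_{ij}^2},\qquad W_i=|K_i^1|+2N_i,\qquad \Pi_{ij}=\prod_{l\ne i,j}(1+t_{il}^{-2})^{1/2}.$$
The inequalities $\min(|t|^{-1},t^{-2})\le3\{(1+t^{-2})^{1/2}-1\}$ and $\log(1+x)\ge x/(1+x)$ give
$$\sum_{l\ne i,j}\min(|t_{il}|^{-1},t_{il}^{-2})\le3\Pi_{ij},\qquad N_i\le2+2\log\Pi_{ij}. \tag{3.1}$$
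Comparing $k_s$ with $k_1$ gives, for $0\le s\le1$,
$$\Big|K_i^s-\sum_jk_s(t_{ij})1(|t_{ij}|\le1)\Big|\le W_i. \tag{3.2}$$

Fix $x_0>0$, and put $\chi_i=1(\lambda_i\ge x_0)$ and $E_i(\cdot)=E(\chi_i\,\cdot\mid U)$. In applications, $x_0$ lies strictly below $J$ and below the support of $h$.

**Lemma 1.** *Let $q\ge1$. The following hold with constants that may depend on $q$ and $x_0$.*

*(a) If $1\le s=o(n)$, then $E_i|m_n(\lambda_i+\mathrm is/n)|^q\le C$. In particular $E_i(W_i^q+|K_i^s|^q)\le C$.*

*(b) Let $\varphi\ge0$ vanish outside $[-1,1]$, and let $G_j\ge0$ be functions of $U$ and $(\lambda_l)_{l\ne i}$. Then*
$$E_i\sum_jG_j\varphi(t_{ij})\Pi_{ij}\le C\int|t|\varphi\,dt\cdot E\Big(1(\lambda_i\ge x_0/2)\sum_j\frac{G_j}{1+t_{ij}^2}\,\Big|\,U\Big), \tag{3.3}$$
$$E_i\sum_j\varphi(t_{ij})\Pi_{ij}\le C\int|t|\varphi\,dt,\qquad E_i\Big[N_i\Big(\sum_j\varphi(t_{ij})\Big)^q\Big]\le C\int|t|\varphi^q\,dt. \tag{3.4}$$

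*(c) For any $i,k$, possibly equal, $E(\chi_i\chi_k\sum|t_{ij}t_{kl}|^{-1}\mid U)\le C$. The sum is over $j\ne i$ and $l\ne k$ with $\{i,j\}\ne\{k,l\}$ and $|t_{ij}|,|t_{kl}|\le1$.*

*Proof.* We move one eigenvalue at random and apply Jensen's inequality. This is a one-dimensional relative of the isotropic averaging used for Coulomb gases [23].

Let $s\ge1$, and let $Y_0$ be Cauchy with scale $\eta=s/n$, so that $E\log|x+Y_0|=\log|x+\mathrm i\eta|$. Put $Y=Y_0$ if $|Y_0|\le x_0/4$. Otherwise put $Y=V$, an independent uniform variable on $[-x_0/4,x_0/4]$. We have
$$E\log|x+V|\ge\log(1+|x|)-C,\qquad \log|x+Y_0|\le\log(1+|x|)+\log(1+|Y_0|).$$
It follows that
$$E\log|x+Y|\ge\log|x+\mathrm i\eta|-C\eta\qquad(x\in\mathbb R). \tag{3.5}$$

For $u\in\{-1,0,1\}$ put $\Pi_i^{s,u}=\prod_{j\ne i}|t_{ij}+su+\mathrm is|/|t_{ij}|$. Let $\lambda'$ be $\lambda$ with $\lambda_i$ replaced by $\lambda_i+u\eta+Y$. Apply (3.5) to each logarithm in $\log\rho(\lambda',U)$, and use $EY=0$ for the linear term. Jensen's inequality gives
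$$\chi_i\Pi_i^{s,u}\rho(\lambda,U)\le e^{Cs}E_Y\rho(\lambda',U). \tag{3.6}$$

(a) Integration over $\lambda$ gives $E_i\Pi_i^{s,u}\le e^{Cs}$, and hence $E_i(\Pi_i^{s,u})^{1/s}\le C$. Let $I_i=\sum_js/(t_{ij}^2+s^2)$. Then
$$s^{-1}\log\Pi_i^{s,0}\ge I_i/2,\qquad s^{-1}\log\Pi_i^{s,\pm1}\ge\pm K_i^s-CI_i.$$
For the second bound, replace each denominator $|t|$ by $|t+\mathrm is|$ and apply Taylor's formula to $\log|t+\mathrm is|$. Thus $I_i$ and $K_i^s$ have bounded moments of every order. Finally, $(p/n)m_n(\lambda_i+\mathrm is/n)=-K_i^s+\mathrm i(I_i+1/s)$.

(b) Take $s=1$ and $u=0$, and note that $\Pi_{ij}\le|t_{ij}|\Pi_i^{1,0}$. Integrate (3.6) against $\chi_i\sum_jG_j|t_{ij}|\varphi(t_{ij})$ and change variables to $\lambda'$. The density of $nY$ is at most $C/(1+y^2)$, which gives (3.3). Taking $G_j=1$ and using (a) with $x_0/2$ gives the first part of (3.4). For the second, at most $2N_i$ terms are nonzero, so (3.1) yields
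$$N_i\Big(\sum_j\varphi(t_{ij})\Big)^q\le CN_i^q\sum_j\varphi(t_{ij})^q\le C\sum_j\varphi(t_{ij})^q\Pi_{ij}.$$

(c) Let $\Pi$ be the product of $(1+t_{jl}^{-2})^{1/2}$ over all pairs $\{j,l\}$ meeting $\{i,k\}$. Move each eigenvalue with index in $\{i,k\}$ by an independent copy of $Y$, with $s=1$. The proof of (3.6), using (3.5) twice for the pair $\{i,k\}$, gives $E(\chi_i\chi_k\Pi\mid U)\le C$. Writing each factor of $\Pi$ as $1+x$ and expanding shows that the sum in (c) is at most $18\Pi$. ∎

Part (a) for $s\ge1$, together with (3.2) and (3.4) for $s\le1$, gives
$$E_i|K_i^s|^{3/2}\le C\qquad(0\le s=o(n)). \tag{3.7}$$

Sharper overlap estimates than the following are known for regular spectra [6], [15]. We need only averaged ones, which hold under A1–A2.

**Lemma 2.** *Let $\bar a_i=E(a_i^*\mid\lambda)$. Each of the following sums is $o_P(p)$:*
$$\sum_i|\bar a_i-a(\lambda_i)|,\qquad\sum_i(\omega_{ii}-\omega(\lambda_i))^2,\qquad\sum_{i\ne j}\frac{\omega_{ij}^2}{1+t_{ij}^2}.$$

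*Proof.* Exchanging $u_i$ and $u_j$ in F4, as in the ordering argument of [19], shows that $(\bar a_i-\bar a_j)(\lambda_i-\lambda_j)\le0$. Divide $J$ into $r$ intervals of $F$-mass $1/r$. The $\bar a_i$ are bounded and monotone, so replacing them by their averages within these intervals has mean absolute error at most $C/r+o_P(1)$. By F2 and bounded convergence, these averages converge in probability to the corresponding $F$-averages of $a$. Letting $r\to\infty$ proves the first claim.

Next fix $z=x+\mathrm i\eta$ with $\eta>0$, and put $A(z)=p^{-1}\|\Sigma^{1/2}(S-z)^{-1}\Sigma^{1/2}\|_F^2$. Write $S=\sum_{k<n}y_ky_k^\top$ with independent $y_k\sim N(0,\Sigma/(n-1))$, and take two more copies $y,y'$. Let $\mathcal G$ be the resolvent at $z$ of the Gram matrix of $y,y',y_1,\dots,y_{n-1}$. By Schur's formula its leading $2\times2$ block is $-z^{-1}(I+Q)^{-1}$, where $Q=(y,y')^\top(S-z)^{-1}(y,y')$.

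By F2, $I+Q\to-I/(z\underline m)$ in probability. Hence $\mathcal G_{11}\to\underline m$ and $Q_{12}=\{(z\underline m^2)^{-1}+o_P(1)\}\mathcal G_{12}$. Exchangeability and the identity $\sum_{k=1}^{n+1}|\mathcal G_{1k}|^2=\operatorname{Im}\mathcal G_{11}/\eta$ give $nE|\mathcal G_{12}|^2\le E\operatorname{Im}\mathcal G_{11}/\eta$. Moreover, $n|Q_{12}|^2$ is bounded in $L^2$, and $E|Q_{12}|^2=pEA(z)/(n-1)^2$. Therefore
$$\limsup EA(z)\le\frac{\operatorname{Im}\underline m(z)}{c\eta|z|^2|\underline m(z)|^4}.$$

Let $J'\subset(0,\infty)$ be a compact interval with $J$ in its interior. On $\Omega$, for $n\ge1/\eta$,
$$\frac1p\sum_{i,j=1}^p\frac{\omega_{ij}^2}{1+t_{ij}^2}\le\frac1p\sum_{i,j=1}^p\frac{4\eta^2\omega_{ij}^2}{(\lambda_i-\lambda_j)^2+4\eta^2}=\frac\eta\pi\int_{\mathbb R}A\,dx\le\frac\eta\pi\int_{J'}A\,dx+C\eta.$$
Take expectations, let $n\to\infty$, and then let $\eta\to0$. The expectation of the left side has upper limit at most $\int\omega^2dF$. On the other hand, F2 gives
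$$\frac1p\sum_i\omega_{ii}^2=\int\omega^2dF+\frac1p\sum_i(\omega_{ii}-\omega(\lambda_i))^2+o_P(1),$$
with all terms bounded on $\Omega$. Both remaining claims follow. ∎

### 3.2 The asymptotic number of close pairs

We now integrate by parts, as in Stein's risk calculation [22] and the loop equations of [8]. With $\partial_i=\partial/\partial\lambda_i$, F4 gives
$$\partial_i\log\rho=n(K_i^0-g_i),\qquad g_i=\frac{n-1}{2n}a_i^*-\frac\nu{n\lambda_i}.$$
For a test function $h$, let $v_i=h_iK_i^s$ and
$$D_s=\frac1{np\rho}\sum_i\partial_i(\rho v_i)=\frac1p\sum_ih_i\Big\{\sum_jk_s'(t_{ij})+K_i^sK_i^0-K_i^sg_i\Big\}+\frac1{np}\sum_ih'(\lambda_i)K_i^s. \tag{3.8}$$
The last term tends to zero in $L^1$ by (3.7). Since $k_s'(t)+k_s(t)/t=2s^2/(t^2+s^2)^2$, the terms involving a single pair add up to
$$P_s(h)=\frac1p\sum_{i\ne j}h_i\frac{2s^2}{(t_{ij}^2+s^2)^2}.$$
This is a weighted count of the gaps of order $s/n$. By Lemma 1, $E|P_s(h)|\le C$ for $0<s\le1$.

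**Lemma 3.** *The following limits hold in $L^1$.*

*(a) If $0\le s=o(n)$, then $p^{-1}\sum_ih_iK_i^sE(g_i\mid\lambda)\to c^2\int hR^2dF$.*

*(b) $E(D_0\mid\lambda)\to-\kappa(h)$.*

*(c) If $s\to0$ and $ps^2\to\infty$, then $P_s(h)\to\kappa(h)$.*

*Proof.* Let square brackets denote divided differences. For smooth $\psi$,
$$\int\psi[x,y]\,dF^{\otimes2}=-2\int\psi R\,dF,\qquad\int\psi[x,y,w]\,dF^{\otimes3}=\int\psi\,(3R^2-\pi^2f^2)\,dF. \tag{3.9}$$
Indeed, for $\psi(x)=1/(x-z)$ these are Cauchy's formulas for $m^2$ and $m^3$. Expansion at $z=\infty$ proves them for polynomials, and approximation in $C^2(J)$ proves the general case.

(a) For a test function $\psi$, symmetrization gives
$$\frac1p\sum_i\psi(\lambda_i)K_i^s=\frac1{2np}\sum_{i\ne j}\psi[\lambda_i,\lambda_j]\frac{t_{ij}^2}{t_{ij}^2+s^2}\to-c\int\psi R\,dF.$$
Here we use $s=o(n)$ and the continuity of $F$. By (3.7), the limit extends to continuous $\psi$ with compact support in $(0,\infty)$, and in particular to $\psi=-chR$. Lemma 2 and boundedness give
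$$E\sum_i|h_i|\,|E(g_i\mid\lambda)+cR(\lambda_i)|^3=o(p).$$
Hölder's inequality and (3.7) complete the proof.

(b) When $s=0$, the single-pair terms cancel. With both sums running over distinct $i,j,l$, (3.9) gives
$$\frac1p\sum\frac{h_i}{t_{ij}t_{il}}=\frac1{3n^2p}\sum h[\lambda_i,\lambda_j,\lambda_l]\to c^2\int hR^2dF-\kappa(h) \tag{3.10}$$
boundedly. Now subtract (a).

(c) The triple sum in (3.8) differs from that in (3.10) by
$$\frac1p\sum_ih_i\sum_jr_s(t_{ij})\sum_{l\ne i,j}\frac1{t_{il}},\qquad r_s(t)=\frac{s^2}{t(t^2+s^2)}.$$
For each $i$, the terms with $|t_{ij}|>1$ total at most $2s^2N_i(|K_i^0|+1)$ in absolute value. If $|t_{ij}|\le1$, the innermost sum is bounded by $W_i+3\Pi_{ij}$. We have $\int|t||r_s|\,dt=O(s)$ and $\int|t||r_s|^{3/2}dt=O(s^{1/2})$. Thus (3.4), (3.7) and Hölder's inequality bound the difference by $O(s^{1/3})$ in $L^1$. Consequently
$$E(D_s\mid\lambda)-P_s(h)+\kappa(h)\to0\quad\text{in }L^1. \tag{3.11}$$

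It remains to show that $D_s$ is small. For $s>0$ the field $v$ is smooth, $v_i=v_j$ when $\lambda_i=\lambda_j$, and $v_i=0$ for $\lambda_i$ near zero. Hence $D_s$ is smooth across the diagonals. Since $\rho$ is locally Lipschitz and decays exponentially, integration by parts has no boundary terms. It gives $ED_s=0$ and, applied twice,
$$n^2p^2ED_s^2=E\Big\{\sum_{i,j=1}^p\partial_iv_j\,\partial_jv_i+\sum_{i<j}\frac{(v_i-v_j)^2}{(\lambda_i-\lambda_j)^2}+\nu\sum_i\frac{v_i^2}{\lambda_i^2}\Big\}. \tag{3.12}$$
The last two sums equal $-v^\top(\nabla^2\log\rho)v$.

Let $V_i=\sum_j(t_{ij}^2+s^2)^{-1}$. From $k_s(t)=\operatorname{Re}(t+\mathrm is)^{-1}$ we obtain
$$\sum_j|k_s'(t_{ij})|\le V_i,\qquad|K_i^s-K_j^s|\le|t_{ij}|(V_i+V_j).$$
Use the second bound when $|t_{ij}|\le1$, and $(v_i-v_j)^2\le2v_i^2+2v_j^2$ otherwise. The integrand of (3.12) is then at most
$$Cn^2\sum_i\chi_iN_i\{V_i^2+(K_i^s)^2\}.$$
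Both $V_i$ and $|K_i^s|$ are at most $W_i+\sum_j\varphi(t_{ij})$, where $\varphi(t)=1(|t|\le1)/(t^2+s^2)$. Since $\int|t|\varphi^2dt\le s^{-2}$, Lemma 1 gives $ED_s^2\le C/(ps^2)$. With (3.11), this proves (c). ∎

### 3.3 The asymptotic distribution of $T^2(s)$

Put
$$L=\log\min(p,s^{-2}),\qquad\sigma^2=4\kappa(\omega^2)=\frac{4\pi^2c^2}3\int\omega(x)^2f(x)^3dx\in(0,\infty).$$
For Stein's estimator, $s=0$ and $L=\log p$.

**Theorem 1.** *Suppose $s\to0$, with $s\equiv0$ allowed, and $n\|\mu\|^2=O(\sqrt{pL})$. Then, in probability,*
$$\sup_x\left|P\left(\frac{T^2(s)-\operatorname{tr}(B_s\Sigma)-n\mu^\top B_s\mu}{\sigma\sqrt{pL}}\le x\;\middle|\;S\right)-\Phi(x)\right|\to0,$$
*where $\Phi$ is the standard normal distribution function. Moreover, $\mu^\top B_s\mu=O_P(\|\mu\|^2)$.*

*Proof.* Let $\epsilon=e^{-L/2}=\max(s,p^{-1/2})$, and put
$$\xi_{ij}=t_{ij}^{-1}1(\epsilon<|t_{ij}|\le1),\qquad\xi_i=\sum_j\xi_{ij}.$$

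*Step 1: summing over scales.* For each $\theta\in(0,1)$, Lemma 3(c) applies to the sequence $\epsilon^\theta$. By dominated convergence,
$$\frac2{pL}\sum_{i\ne j}h_i\Big(\frac1{t_{ij}^2+\epsilon^2}-\frac1{t_{ij}^2+1}\Big)=\int_0^1P_{\epsilon^\theta}(h)\,d\theta\to\kappa(h)\quad\text{in }L^1.$$
The kernel in parentheses differs from $\xi_{ij}^2$ by at most $2/(1+t^2)$ for $|t|>1$, and by at most $1+\min(\epsilon^{-2},\epsilon^2t^{-4})$ for $|t|\le1$. By Lemma 1, these differences contribute $O(p)$ in expectation. Hence
$$\frac2{pL}\sum_{i\ne j}h_i\xi_{ij}^2\to\kappa(h)\quad\text{in }L^1. \tag{3.13}$$
Since $E_i\sum_j\xi_{ij}^2\le CL$, this extends to continuous $h$ with compact support in $(0,\infty)$.

*Step 2: reduction to close pairs.* Write $b_i^s=2\xi_i+e_i$. By (3.4), for fixed $\theta\in(0,1)$,
$$P\big(\min_{i\ne j}|t_{ij}|\le\theta p^{-1/2}\big)\le C\theta^2+o(1). \tag{3.14}$$
On $\Omega$ and outside this event, (3.2) gives $|e_i|\le C+2W_i+2\sum_j\varphi(t_{ij})$, where
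$$\varphi(t)=(\theta\epsilon)^{-1}1(|t|\le\epsilon)+\epsilon^2|t|^{-3}1(\epsilon<|t|\le1).$$
Since $\int|t|\varphi^2dt\le C\theta^{-2}$, we get $\sum_ie_i^2=O_P(p)$. Also $E_i\xi_i^4\le C\epsilon^{-2}\le Cp$ by (3.4). Therefore
$$\max_i|b_i^s|=O_P(\sqrt p). \tag{3.15}$$

*Step 3: the conditional variance.* With $\Xi=\sum_i\xi_iu_iu_i^\top$,
$$\operatorname{tr}\{(\Xi\Sigma)^2\}=\sum_{i\ne j,\;k\ne l}\xi_{ij}\xi_{kl}\omega_{ik}^2.$$
The $\omega_{ik}$ depend only on $U$. By Lemma 1(c), the terms with $\{i,j\}\ne\{k,l\}$ contribute $O_P(\operatorname{tr}\Sigma^2)=O_P(p)$. The remaining terms equal $\sum_{i\ne j}\xi_{ij}^2(\omega_{jj}^2-\omega_{ij}^2)$.

For each $i$, apply (3.3) with $\varphi(t)=t^{-2}1(\epsilon<|t|\le1)$ and the weights
$$G_{ij}=1(\lambda_j\in J)\,|\omega_{jj}^2-\omega(\lambda_j)^2|+\omega_{ij}^2,$$
which do not depend on $\lambda_i$. This gives
$$E\sum_{i\ne j}\chi_i\xi_{ij}^2G_{ij}\le CL\,E\sum_{i\ne j}\frac{G_{ij}}{1+t_{ij}^2}=o(pL).$$
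The last step uses Lemma 2, bounded convergence, and Cauchy–Schwarz with $E\chi_jN_j^2\le C$. Now (3.13) yields $\operatorname{tr}\{(\Xi\Sigma)^2\}=\frac12pL\{\kappa(\omega^2)+o_P(1)\}$. Step 2 and the triangle inequality for the norm $\|\Sigma^{1/2}(\cdot)\Sigma^{1/2}\|_F$ then give
$$2\operatorname{tr}\{(B_s\Sigma)^2\}=pL\{\sigma^2+o_P(1)\}. \tag{3.16}$$

*Step 4: normality.* Write $\sqrt n\bar X=\sqrt n\mu+\Sigma^{1/2}Z$, where $Z\sim N(0,I)$ is independent of $S$. Given $S$, the form $Z^\top\Sigma^{1/2}B_s\Sigma^{1/2}Z$ is a weighted sum of independent $\chi_1^2$ variables. Its mean is $\operatorname{tr}(B_s\Sigma)$ and its variance is (3.16). By (3.15), its largest squared weight is a fraction $O_P(1/L)$ of that variance, so Lyapunov's theorem applies.

Conditioning on $U$ and using (3.7), we find
$$\sum_i|b_i^s|(u_i^\top\mu)^2=O_P(\|\mu\|^2).$$
This proves the last assertion. With (3.15), it also bounds the conditional variance of the cross term $2\sqrt n\mu^\top B_s\Sigma^{1/2}Z$ by $O_P(n\|\mu\|^2\sqrt p)=o_P(pL)$. ∎

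**Corollary 1.** *If $\Sigma=I$ and $H_0$ holds, then $(T_S^2-p)/\sqrt{p\log p}\Rightarrow N(0,c/(1-c))$.*

*Proof.* By antisymmetry, $\operatorname{tr}B_s=n^{-1}(n-p+1)\operatorname{tr}S^{-1}$. The inverse Wishart trace has mean $(n-1)p/(n-p-2)$ and variance $O(1)$, so $\operatorname{tr}B_s=p+O_P(1)$. On the support of $F$ we have $\omega=1$ and $2cR(x)=(1-c)/x-1$. Taking $\psi=1$ in (3.9) gives
$$\sigma^2=4c^2\int R^2dF=\int\Big(\frac{1-c}x-1\Big)^2dF=\frac c{1-c},$$
because $\int x^{-1}dF=(1-c)^{-1}$ and $\int x^{-2}dF=(1-c)^{-3}$. ∎

Lemma 3 also determines the largest weights in $T_S^2$.

**Theorem 2.** *The variable $M=pn^2\min_{i\ne j}(\lambda_i-\lambda_j)^2$ converges in distribution to the exponential law with rate $\kappa(1)/4$. The largest and smallest eigenvalues of $p^{-1/2}\widehat\Sigma_S^{-1}$ are $\pm2M^{-1/2}+o_P(1)$. In particular, Stein's estimator is indefinite with probability tending to one.*

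*Proof.* Take $s=0$ and $h=1$ near $J$. Let $\psi(0)=0$, with $\psi'$ a test function. The field $\psi(M)v$ is locally Lipschitz and vanishes near the diagonals, so
$$E\{\psi(M)D_0\}+(np)^{-1}E\{\psi'(M)\,v\cdot\nabla M\}=0.$$
The second integrand is bounded by a power of $n$, so $\Omega^c$ is negligible. On $\Omega$, if $\{i,j\}$ is the closest pair,
$$\frac{v\cdot\nabla M}{np}=4-2t_{ij}^2\sum_{l\ne i,j}\frac1{t_{il}t_{jl}}.$$
When $\psi'(M)\ne0$ we have $|t_{ij}|\le Cp^{-1/2}$. Minimality gives $|t_{ij}|\le|t_{il}|\le2|t_{jl}|$. By (3.1), the last term is therefore at most $12|t_{ij}|\Pi_{ij}$ in absolute value. Summing over possible pairs and using (3.4) bounds its contribution by $O(p^{-1/2})$. Lemma 3(b) now gives
$$4E\psi'(M)-\kappa(1)E\psi(M)\to0.$$
Thus the survival function $G$ of any limit law on $[0,\infty]$ satisfies $4G'=-\kappa(1)G$ weakly on $(0,\infty)$. By (3.14), $G(0+)=1$. This proves the first claim.

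For the second, Lemma 1(a) gives $\max_iW_i=O_P(p^{1/10})$. If $\min_j|t_{ij}|>p^{-1/3}$, then on $\Omega$ we have $|b_i^0|\le C+2W_i+4N_ip^{1/3}$, which is $o_P(\sqrt p)$ uniformly in $i$. Otherwise, with $j$ the nearest neighbor of $i$,
$$|b_i^0-2/t_{ij}|\le C+2W_i+6\Pi_{ij}.$$
By (3.4), the sum of all these $\Pi_{ij}$ is $O_P(p^{1/3})$. The claim follows. ∎

## 4. The comparison of tests

### 4.1 The asymptotic relative efficiency

**Theorem 3.** *Suppose $s\to0$, with $s\equiv0$ allowed.*

*(a) If $n\|\mu\|^2=o(\sqrt{pL})$, as holds under $H_{1n}$, then for any critical values $q_n=q_n(S,\Sigma)$,*
$$P_\mu(T^2(s)>q_n)-P_0(T^2(s)>q_n)\to0.$$

*(b) Let $q_n=\operatorname{tr}(B_s\Sigma)+z_\alpha\sigma\sqrt{pL}$, where $\Phi(-z_\alpha)=\alpha$. Let $n\|\mu\|^2=\tau\sqrt{pL}$, with the direction of $\mu$ uniform on the sphere. In probability over this direction, the power tends to*
$$\Phi\Big(-z_\alpha+\frac\tau\sigma\int\gamma^{-1}dH(\gamma)\Big).$$
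*If $\Sigma=I$, this holds for every direction.*

*Proof.* The law of $S$ does not depend on $\mu$. In (a), Theorem 1 gives the same conditional normal approximation under both hypotheses.

In (b), Theorem 1 holds for every sequence of directions $\theta$, and hence uniformly in $\theta$. Given $S$, the form $\theta^\top B_s\theta$ has mean $p^{-1}\operatorname{tr}B_s$ and variance at most $2p^{-2}\|B_s\|_F^2=O_P(L/p)$. By F1, $p^{-1}\operatorname{tr}B_s\to(1-c)m(0)=\int\gamma^{-1}dH$. The last statement follows by orthogonal invariance. ∎

Under $H_{1n}$, Hotelling's test has power $\Phi(-z_\alpha+\sqrt{(1-c)/2}\,\delta^\top\Sigma^{-1}\delta)+o(1)$ [2]. Measure asymptotic relative efficiency by the ratio of standardized shifts, as in [24]. Then the efficiency of $T_S^2$ relative to Hotelling's test is zero, for every direction and every $\Sigma$ satisfying A2. When $\Sigma=I$, the ratio is asymptotic to $\sqrt{2/(c\log p)}$.

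### 4.2 The amount of smoothing needed

**Theorem 4.** *For $0\le s=o(n)$, the following are equivalent.*

*(i) $s\to\infty$.*

*(ii) $\|B_s-P^{or}\|_F^2=o_P(p)$.*

*(iii) Under $H_0$, $\;T^2(s)-\operatorname{tr}(B_s\Sigma)=T_N^2-\operatorname{tr}(\widehat\Sigma_{LW}^{-1}\Sigma)+o_P(\sqrt p)$.*

*When they hold, the relation in (iii) also holds under $H_{1n}$ with a uniformly distributed direction.*

For $s\ge n^\varepsilon$ and regular spectra, (ii) can also be deduced from local laws [9]. The theorem locates the exact threshold.

*Proof.* Put $\Delta=B_s-\widehat\Sigma_{LW}^{-1}$. Given $S$, the difference of the centered statistics in (iii) is a centered Gaussian quadratic form. Its variance is comparable to $\|\Delta\|_F^2$, and its fourth moment is at most 15 times its squared variance. The Chebyshev and Paley–Zygmund inequalities, with (2.1), show that (ii) and (iii) are equivalent. The final statement follows from $E_\theta\|\Delta\theta\|^2=\|\Delta\|_F^2/p$.

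To compare (i) and (ii), we pass to subsequences and consider three cases. Take a test function $h\ge0$ equal to one near $J$.

**Case 1: $s\to0$.** By (3.16), $\|B_s\|_F^2/p\to\infty$ in probability, so (ii) fails.

**Case 2: $s\to s_0\in(0,\infty)$.** Suppose (ii) holds, and put $e_i=K_i^s+cR(\lambda_i)$. Then $p^{-1}\sum_ie_i^2\to0$ in probability. By Lemma 1(a) and (3.2), all moments of $\chi_ie_i$ are bounded.

Let $\beta\ge0$ be smooth, supported in $[-s_0/2,s_0/2]$, and equal to one on some $[-t_0,t_0]$. Integrating $\partial_j\{\rho h_ie_i\beta(t_{ij})\}$ and summing gives
$$E\sum_{i\ne j}h_i\beta(t_{ij})k_s'(t_{ij})=E\sum_{i\ne j}h_ie_i\{\beta(t_{ij})(K_j^0-g_j)-\beta'(t_{ij})\}.$$
No derivative of $R$ occurs, because $j\ne i$. By Hölder's inequality, the right side is bounded in absolute value by
$$C\Big(E\sum_ih_iN_i|e_i|^6\Big)^{1/6}\Big(E\sum_j\chi_jN_j(1+|K_j^0|)^{6/5}\Big)^{5/6}.$$
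The first expectation is $o(p)$ by uniform integrability. The second is $O(p)$ by (3.7) and Lemma 1(a).

On the support of $\beta$, the derivative $k_s'$ is bounded below by a positive constant. Hence
$$\zeta_n:=p^{-1}E\sum_{i\ne j}h_i1(|t_{ij}|\le t_0)\to0.$$
It follows that $EP_u(h)\le2\zeta_nu^{-2}+Cu^2\to0$ if $u\to0$ slowly enough. This contradicts Lemma 3(c), since $\kappa(h)>0$. So (ii) fails.

**Case 3: $s\to\infty$.** Put $\eta=s/n$, and write $M_n(x)=m_n(x+\mathrm i\eta/2)=R_n(x)+\mathrm i\pi f_n(x)$. Since $\int M_n^3dx=0$, we have $3\int R_n^2f_n=\pi^2\int f_n^3$. Poisson's formula then gives
$$\frac1p\operatorname{Re}\sum_lm_n(\lambda_l+\mathrm i\eta)^2=\operatorname{Re}\int M_n^2f_n=-\frac{2\pi^2}3\int f_n^3. \tag{4.1}$$
Also
$$\sum_iK_i^sK_i^0=\frac12\sum_{i\ne j}\frac{K_i^s-K_j^s}{t_{ij}}=-\frac12\operatorname{Re}\sum_{l=1}^p\sum_{i\ne j}\frac1{(t_{il}+\mathrm is)(t_{jl}+\mathrm is)}.$$
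On $\Omega$, insert this in (3.8), add the terms with $i=j$, and drop the terms $k_s'$. The error is at most $2p^{-1}\sum_{i,j=1}^p(t_{ij}^2+s^2)^{-1}$, which has expectation $O(1/s)$ on $\Omega$ by Lemma 1(a). Up to this error, (4.1) gives
$$D_s=\frac{\pi^2p^2}{3n^2}\int f_n^3-\frac1p\sum_iK_i^sg_i.$$
Now $ED_s=0$, and $D_s$ is bounded by a power of $n$. Thus F3, Lemma 3(a) and (3.9) yield
$$E\Big(1_\Omega\int f_n^3\Big)\to\frac3{\pi^2}\int R^2dF=\int f^3.$$

By F1, $\int f_nf^2\to\int f^3$ boundedly. Since $|x-y|^3\le x^3-3xy^2+2y^3$ for $x,y\ge0$, we conclude that $\|f_n-f\|_3\to0$ in probability. The Hilbert transform is bounded on $L^3$, so $\|M_n-m\|_3\to0$ as well. Poisson's formula and the Jensen and Hölder inequalities give
$$\frac1p\sum_i|m_n(\lambda_i+\mathrm i\eta)-m(\lambda_i+\mathrm i\eta/2)|^2\le\int|M_n-m|^2f_n\le\|M_n-m\|_3^2\,\|f_n\|_3\to0.$$
Finally, $K_i^s=-(p/n)\operatorname{Re}m_n(\lambda_i+\mathrm i\eta)$, and $m$ is uniformly continuous on the closed upper half-plane. This proves (ii). ∎

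## 5. Conclusion and future study

Stein's formula (1.1) cannot replace the Ledoit–Wolf estimator in the decomposite test. It raises the detection scale for $n\|\mu\|^2$ from $\sqrt p$ to $\sqrt{p\log p}$, and no critical value depending on $S$ and $\Sigma$ removes this loss. Smoothing repairs the test at any bandwidth $\eta\to0$ with $n\eta\to\infty$, and at no smaller one.

The proofs use normality through F4. They concern (1.1) and its smoothed versions, and do not cover the isotonized estimator. For general $\Sigma$, the centering in Theorem 1 depends on $\Sigma$, and we have not estimated it. In the window $n\eta\to s_0\in(0,\infty)$, we have shown that equivalence fails but have not computed the efficiency.
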